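# Ordering Things Better than at Random: A Tight Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that combines several ranking experts must turn their weighted pairwise preferences into a single order. Cohen, Schapire and Singer proved that finding the best such order is NP-complete, even when every expert uses only three ranks. We consider how well one can approximate the *gain* of the best order, *i.e.*, the amount by which it outscores a random order. For $n$ instances, a factor of $O(\log n)$ is known to be achievable, while earlier hardness results exclude constant factors. We close this gap. Unless every problem in NP can be solved in time $2^{M^\varepsilon}$ on inputs of length $M$, for every $\varepsilon>0$, there is a $c>0$ such that no polynomial-time algorithm achieves the factor $c\log n$. This holds for three-valued experts, and it shows that the Charikar–Makarychev–Makarychev algorithm for maximum acyclic subgraph is optimal up to a constant. We also give an $O(\log N)$-approximation for $N$ experts with a bounded number of ranks.

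## 1. Introduction

In the framework of Cohen, Schapire and Singer (1999), a learner assigns weights to a pool of ranking experts, and then orders new instances so as to agree with the weighted pool. Their main complexity result is that the second step is NP-complete as soon as the experts may use three ranks. They also give a greedy algorithm that obtains half of the optimal agreement.

A random order obtains half of the optimal agreement too. It is therefore natural to subtract the score of a random order and ask how much of the remainder, the *gain*, can be recovered efficiently. The approximation factor for the gain does not change when opposing preferences are cancelled or abstaining experts are added.

Charikar, Makarychev and Makarychev (2007) showed how to recover an $\Omega(1/\log n)$ fraction of the best gain. The strongest earlier lower bound that we know of excludes constant fractions, by a reduction from Unique Games (Guruswami, Manokaran, & Raghavendra, 2008). We show that the logarithm is the right answer, for the same experts as in the theorem of Cohen et al. The only assumption is that NP does not have subexponential-time algorithms.

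The reduction passes through a linear-algebraic object that we call a *test system*. Sec. 3 gives the upper bound and states the lower bound. Sec. 4 turns a test system into an ordering problem in which a solution earns a constant gain at each of $\Omega(\log n)$ scales, whereas without a solution the total gain is bounded. Sec. 5 builds the test system from a Boolean formula. Earlier work, including the sources of the techniques, is discussed in Sec. 6.

## 2. Preliminaries

Let $X$ be a set of $n$ instances. An *ordering function* is a map $f:X\to S$, where $S$ is a set of reals, possibly together with a symbol $\perp$ that is incomparable to all of them. Put $R_f(x,y)=1$ if $f(x)>f(y)$, $R_f(x,y)=0$ if $f(x)<f(y)$, and $R_f(x,y)=\frac12$ otherwise. Given $N$ such functions (the *experts*) and rational weights $w_i\ge0$ that sum to one, define
$$\mathrm{PREF}(x,y)=\sum_{i=1}^N w_iR_{f_i}(x,y),\qquad \mathrm{AGREE}(\rho)=\sum_{\rho(x)>\rho(y)}\mathrm{PREF}(x,y).$$
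A random total order has expected agreement $n(n-1)/4$. For an antisymmetric matrix $W$, let
$$\mathrm{GAIN}(\rho,W)=\sum_{\rho(x)>\rho(y)}W(x,y),$$
and let $\mathrm{OPT}(W)$ be its maximum over total orders. For $W=\mathrm{PREF}-\frac12$, the gain of a total order is $\mathrm{AGREE}(\rho)-n(n-1)/4$. An order with ties also has gain at most $\mathrm{OPT}(W)$, since the ties can be broken at random. An algorithm *achieves factor* $\alpha$ if its output has gain at least $\mathrm{OPT}(W)/\alpha$.

Logarithms are to base two. For a probability vector $\mu$ we write $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$. We use two facts from the literature.

**Fact A** (Grothendieck, see Pisier, 2012; Alon & Naor, 2006). *Let $\|W\|_\square$ be the maximum of $f^{\top}Wg$ over sign vectors $f,g$. There are probability vectors $\mu_1,\mu_2$ with $|f^\top Wg|\le 2\|W\|_\square\|f\|_{\mu_1}\|g\|_{\mu_2}$ for all real $f,g$. Sign vectors with $f^\top Wg=\Omega(\|W\|_\square)$ can be found in deterministic polynomial time.*

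**Fact B.** *Let $K\ge2$, and let $T\subseteq\mathbb F_2^j$ be a nonempty set with at least $|T|^3/K$ ordered quadruples summing to zero. Then some coset of a subspace of size at most $|T|$ contains at least $|T|/K^{O(1)}$ points of $T$. The implied constant is absolute.*

Fact B is the Balog–Szemerédi–Gowers theorem (Tao & Vu, 2006, Sec. 2.5) followed by the polynomial Freiman–Ruzsa theorem (Gowers, Green, Manners, & Tao, 2025).

## 3. Approximating the Best Gain

### 3.1 A Logarithmic Factor is Achievable

The following estimate is used for both the upper and the lower bound.

**Lemma 1** *Let $W$ be antisymmetric of rank at most $r$, and suppose that $|f^\top Wg|\le\kappa\|f\|_\mu\|g\|_\mu$ for all $f,g$. Then $\mathrm{OPT}(W)\le\kappa(2+\log r)$.*

**Proof:** Instances with $\mu(x)=0$ have zero rows and can be dropped. Given $\rho$, lay the others along $[0,1]$ in increasing order, as intervals of length $\mu(x)$. The kernel $W(x,y)/(\mu(x)\mu(y))$ on $[0,1]^2$ has operator norm at most $\kappa$ and rank at most $r$. Its $L^2$ norm is therefore at most $\kappa\sqrt r$.

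The gain is the integral of this kernel over a triangle. Let $J=\lceil\log r\rceil$. The triangle consists of $2^j$ squares of side $2^{-j-1}$ for each $0\le j<J$, and a remainder of area at most $2^{-J}$. Each $j$ contributes at most $\kappa/2$. By Cauchy–Schwarz, the remainder contributes at most $\kappa$. $\square$

**Theorem 2** *For $N$ experts into $S$, the factor $O(\log\min\{n,N|S|\})$ can be achieved in deterministic polynomial time.*

**Proof:** Each matrix $R_{f_i}-\frac12$ has at most $|S|$ distinct rows, so $W$ has rank at most $r=\min\{n,N|S|\}$. Fact A and Lemma 1, with $\mu=(\mu_1+\mu_2)/2$, give $\mathrm{OPT}(W)\le4(2+\log r)\|W\|_\square$.

Find sign vectors $f,g$ as in Fact A, and split $X$ into four classes according to $(f(x),g(x))$. Some two classes $A,B$ satisfy $\sum_{A\times B}W\ge f^\top Wg/12$. Let $C$ be the rest of $X$. Consider an order $(A,B,C)$, and the order $(C,A,B)$ in which each of the three parts is internally reversed. Their average gain is $\sum_{A\times B}W$, so we output the better one. $\square$

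### 3.2 A Smaller Factor is Hard

Our main result is the following.

**Theorem 3** *Fix $S$ with $|S|\ge3$, and fix $\varepsilon>0$. There are a constant $c_\varepsilon>0$ and a deterministic algorithm with the following behavior.*

Input: *A 3CNF formula of sufficiently large length $M$.*

Output, in time $2^{O(M^\varepsilon)}$: *A set $X$ of $n\ge M$ instances, at most $n^2$ weighted experts into $S$, and a rational $\kappa>0$, such that $W=\mathrm{PREF}-\frac12$ satisfies*

- *$\mathrm{OPT}(W)\ge c_\varepsilon\kappa\log n$ if the formula is satisfiable;*
- *$\mathrm{OPT}(W)\le\kappa$ if it is not.*

The proof occupies Secs. 4 and 5. Write $\mathrm{SUBEXP}=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{M^\varepsilon})$.

**Corollary 4** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ and $|S|\ge3$. Then for some $c>0$, no polynomial-time algorithm achieves factor $c\log n$ for all large $n$.*

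**Proof:** For some $\varepsilon>0$, 3SAT cannot be solved in time $2^{M^{2\varepsilon}}$. By Theorem 3, an algorithm with factor $\frac12c_\varepsilon\log n$ would solve it in time $2^{O(M^\varepsilon)}$. $\square$

The corollary applies equally to the advantage over a random order in weighted maximum acyclic subgraph. With arc weights $\max\{W(x,y),0\}$, that advantage is half the gain.

## 4. From Test Systems to Orderings

### 4.1 Test Systems

A *test system* consists of a finite set $Z$ and finitely many *tests* $\tau$, with positive rational probabilities $p_\tau$. Each test partitions $Z$ into *blocks* whose sizes are perfect squares. Blocks of different tests are regarded as distinct, and $p_B$ denotes the probability of the test to which $B$ belongs.

For each block $B$, the space $\mathbb R^B\subseteq\mathbb R^Z$ is decomposed into orthogonal subspaces indexed by *labels* $a$. The orthogonal projections $\Pi_{B,a}$ onto these subspaces are given as rational matrices. A pair $(B,a)$ is an *outcome*. Every unit vector $\psi\in\mathbb R^Z$ induces the distribution $p_B\|\Pi_{B,a}\psi\|^2$ on outcomes. The system has *size* $s$ if $|Z|$ and the number of outcomes are at most $2^s$.

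The system is *complete* if there is a vector $\psi$ with entries $\pm|Z|^{-1/2}$ whose restriction to each block lies in a single label subspace.

A *$K$-list* is a set of outcomes that contains at most $K$ labels from each block. The system is *$(K,\eta)$-sound* if every $K$-list has probability at most $\eta$ under every unit vector. Given a list, we write $\Pi_\tau$ for the sum of the listed projections of test $\tau$. Soundness then says that $\sum_\tau p_\tau\|\Pi_\tau\psi\|^2\le\eta$.

### 4.2 Repeating a Test System

The $t$-th *power* of a system has ground set $Z^t$. It runs $t$ independently chosen tests, with product blocks and tensor products of projections. It has size $st$, and it is complete if the original system is. The next lemma reduces the error while keeping the logarithm of the list length proportional to the size.

**Lemma 5** *If a system of size $s$ is $(2^h,1-\gamma)$-sound and $\gamma h\ge16$, then its $t$-th power is $\big(2^{\gamma ht/16},\,(1+\gamma/4)^{-\gamma ht/(32s)}\big)$-sound.*

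**Proof:** Fix a unit vector in $\mathbb R^{Z^t}$, with outcome distribution $\mu$. Fix a $2^{\gamma ht/16}$-list $E_0$ with $\mu(E_0)>0$. An outcome of the power is a $t$-tuple of outcomes $(B_i,a_i)$. Let $E_j$ be the set of tuples within Hamming distance $j$ of $E_0$. It suffices to show that $\mu(E_{j+1})>(1+\gamma/4)\mu(E_j)$ whenever $j\le\gamma ht/(32s)$.

Suppose this fails for some such $j$, and draw $(B,a)$ from $\mu$ conditioned on $E_j$. Each block has at most $2^{\gamma ht/16}\cdot2^t\cdot2^{2sj}$ labels in $E_j$. Hence the conditional Shannon entropy satisfies $\mathbf H(a\mid B)\le3\gamma ht/16$.

An *$i$-line* is a set of tuples obtained by fixing all outcomes but the $i$-th. Conditioned on an $i$-line, $\mu$ is a mixture of distributions induced by unit vectors of $\mathbb R^Z$. To see this, apply the other $t-1$ projections and decompose the result according to the other $t-1$ coordinates of $Z^t$.

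Call a line *good* if $E_j$ contains at least a $1-\gamma/2$ fraction of its mass. Every line that meets $E_j$ lies in $E_{j+1}$. So the part of $E_j$ on bad $i$-lines has mass at most $(2/\gamma)\mu(E_{j+1}\setminus E_j)\le\mu(E_j)/2$.

Conditioned on $E_j$ and on a good line, every $2^h$-list has probability at most $(1-\gamma)/(1-\gamma/2)\le1-\gamma/2$. The labels that have probability at least $2^{-h}$ given their block form such a list. Thus the entropy of $a_i$ given $B_i$ on this line is at least $\gamma h/2$. It follows that
$$\mathbf H(a\mid B)\ge\sum_i\mathbf H\big(a_i\mid B,(a_{i'})_{i'\ne i}\big)\ge\gamma ht/4,$$
a contradiction. $\square$

### 4.3 The Ordering Problem of a Test System

**Theorem 6** *Given a test system of size $s$ and an integer $L\ge1$, one can construct a rational antisymmetric matrix $W$ on $n$ instances, where $4^L\le n\le2^{O(s+L)}$, with the following properties. The time is polynomial in $n$ and the length of the input.*

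- *If the system is complete, then $\mathrm{OPT}(W)\ge L/96$.*
- *If it is $(3\cdot16^L,\eta)$-sound, then $\mathrm{OPT}(W)\le338+2\sqrt\eta\,(2+\log n)$.*

**Proof:** *A kernel with $L$ scales.* Let $I=\{0,1,2,3\}^L$, ordered lexicographically. Define $\chi$ on $\mathbb Z_4$ by $\chi(1)=1$, $\chi(3)=-1$ and $\chi(0)=\chi(2)=0$. For $i,j\in I$, put
$$H(i,j)=\sum_{l=1}^L4^{l-1}\,\mathbf 1[i,j\text{ agree before digit }l]\;\chi(i_l-j_l).$$
For scalar- or vector-valued functions on $I$, write $H(g,g')=\mathbb E_{i,j}H(i,j)\langle g(i),g'(j)\rangle$ and $\|g\|^2=\mathbb E_i\|g(i)\|^2$.

The kernel $H$ is antisymmetric and has zero row sums. Its $l$-th term sees only the $l$-th martingale differences of $g$ and $g'$ as the digits are revealed, and is bounded by the product of their norms. Each term contributes $1/8$ to $\mathbb E_{i,j}H(i,j)\mathbf 1[i>j]$. Therefore
$$|H(g,g')|\le\|g\|\,\|g'\|,\qquad \mathbb E_{i,j}H(i,j)\mathbf 1[i>j]=L/8.\tag{1}$$

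*The matrix.* Let $\Omega$ be a uniform sample space of pairs $(\omega,\xi)$, with $\omega$ independent of $\xi$. Here $\omega$ assigns uniform, pairwise independent elements of $I$ to the labels, and $\xi\in\{\pm1\}^Z$ has uniform, 4-wise independent entries. Polynomials of degree at most one and three over binary fields give such a space, whose size is a power of two bounded by $2^{O(s+L)}$.

The instances are the triples $(B,\omega,\xi)$. With $\nu_B=p_B\sqrt{|B|/|Z|}$, set
$$W\big((B,\omega,\xi),(B',\omega',\xi')\big)=\frac{\nu_B\nu_{B'}}{|\Omega|^2}\sum_{a,a'}\langle\Pi_{B,a}\xi,\Pi_{B',a'}\xi'\rangle\,H(\omega(a),\omega'(a')).$$
Let $\mu_B=p_B|B|/|Z|$, so that $\sum_B\mu_B=1$. Let $\mu$ give each instance of block $B$ the mass $\mu_B/|\Omega|$. For a function $f$ on instances, define
$$\hat f_{B,a}(i)=\mathbb E\big[f(B,\omega,\xi)\,\Pi_{B,a}\xi\mid\omega(a)=i\big],\qquad \mathcal Ff=\sum_{B,a}\nu_B\hat f_{B,a}.$$
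Then $f^\top Wf'=H(\mathcal Ff,\mathcal Ff')$.

Fix a block $B$ and any set of its labels. Summing over these labels, let
$$F=\sum_a\langle\xi,\hat f_{B,a}(\omega(a))\rangle,\qquad w=\sum_a\|\hat f_{B,a}\|^2.\tag{2}$$
Over $\Omega$ we have $\mathbb E[fF]=\mathbb EF^2=w$. Consequently
$$\sum_a\|\hat f_{B,a}\|^2\le\mathbb E\,f(B,\cdot)^2.\tag{3}$$

*Completeness.* Let $\psi$ witness completeness. Let $\psi_B$ be its restriction to $B$, scaled to unit length, and let $a_B$ be the label of $\psi_B$. Give $(B,\omega,\xi)$ the rank $\omega(a_B)$ if $\langle\xi,\psi_B\rangle>0$, and tie all other instances at the bottom. Put
$$g=\sum_B\nu_B\Pi_{B,a_B}\mathbb E\big[\xi\,\mathbf 1[\langle\xi,\psi_B\rangle>0]\big].$$

If $f$ is the indicator of rank $i$, then by pairwise independence $\mathcal Ff$ equals $g\mathbf 1_{\{i\}}$ plus a function that is constant on $I$. For the bottom class, $\mathcal Ff$ is constant. Since $H$ annihilates constants, (1) shows that the gain is $\|g\|^2L/8$.

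The variable $\langle\xi,\psi_B\rangle$ has mean $0$, variance $1$ and fourth moment at most $3$. By Hölder's inequality, its positive part has mean at least $1/(2\sqrt3)$. Thus $\|g\|\ge\langle g,\psi\rangle\ge\sum_B\mu_B/(2\sqrt3)$, and the gain is at least $L/96$.

*Heavy labels.* For soundness, fix a total order $\rho$. In each block $B$, sort $\Omega$ according to $\rho$. For $0\le l<\log|\Omega|$, cut it into $2^l$ equal intervals, said to be of *level* $l$. For such an interval $D$, let $h^D$ be $+1$ on its upper half, $-1$ on its lower half, and $0$ elsewhere.

Call a label $a$ of $B$ *heavy* if $\|\hat h^D_{B,a}(i)\|^2>2^{-l/2}$ for some level $l$, some interval $D$ of that level, and some $i\in I$. Otherwise call it *light*.

Bessel's inequality, conditioned on $\omega(a)=i$, bounds this squared norm by $|I|2^{-l}$. So only levels with $2^{l/2}<|I|$ produce heavy labels. By (3), level $l$ produces at most $|I|2^{l/2}$ of them. The heavy labels therefore form a list of length at most $3|I|^2=3\cdot16^L$.

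Split $\mathcal F=\mathcal F_{\rm heavy}+\mathcal F_{\rm light}$ according to the labels. We can write $\mathcal Ff=\sum_\tau p_\tau g_\tau$, where $g_\tau=\sum_{B\in\tau}\sqrt{|B|/|Z|}\sum_a\hat f_{B,a}$. By (3), $\sum_\tau p_\tau\|g_\tau\|^2\le\|f\|_\mu^2$. Hence $\mathcal F$ has norm at most one, and so does $\mathcal F_{\rm light}$.

Moreover, $\mathcal F_{\rm heavy}f=\sum_\tau p_\tau\Pi_\tau g_\tau$. Taking the inner product with a unit vector, and using Cauchy–Schwarz and soundness, gives $\|\mathcal F_{\rm heavy}\|\le\sqrt\eta$.

Let $W'$ be defined like $W$, but with both labels restricted to be light. Then $|f^\top(W-W')f'|\le2\sqrt\eta\|f\|_\mu\|f'\|_\mu$. Lemma 1 gives $\mathrm{GAIN}(\rho,W-W')\le2\sqrt\eta(2+\log n)$.

*Light labels.* It remains to show that $\mathrm{GAIN}(\rho,W')\le338$. Let $D$ have level $l$, and put $g_D=\sum_{a\text{ light}}\hat h^D_{B,a}$. Take $F$ and $w$ as in (2), for $f=h^D$ and the light labels, so that $w=\|g_D\|^2\le2^{-l}$. The independence assumptions give
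$$\mathbb EF^4\le3\,\mathbb E\Big(\sum_{a\text{ light}}\|\hat h^D_{B,a}(\omega(a))\|^2\Big)^2\le3(w^2+2^{-l/2}w)\le6\cdot2^{-l/2}w.$$
By Hölder's inequality, $w^4=(\mathbb E\,h^DF)^4\le2^{-3l}\,\mathbb EF^4$. So $w\le2\cdot2^{-7l/6}$.

Let $g_{D,z}$ be the $z$-th coordinate of $g_D$. Summing over the level-$l$ intervals of $B$, define
$$\alpha_{B,l}(z)=\Big(\sum_D\|g_{D,z}\|^2\Big)^{1/2},\qquad A_l(z)=\sum_{B\ni z}\nu_B\,\alpha_{B,l}(z).$$
Since $\sum_{B\ni z}p_B=1$, Jensen's inequality yields
$$\sum_zA_l(z)^2\le\sum_B\mu_B\sum_z\alpha_{B,l}(z)^2\le2\cdot2^{-l/6}.\tag{4}$$

For each pair of blocks $B,B'$, expand $\operatorname{sgn}(\rho(x)-\rho(y))$ in the product of their two Haar bases. Terms with a constant factor contribute nothing to the gain, because $\mathbb E\xi=0$. Let $c(D,D')$ be the coefficient of $h^D(x)h^{D'}(y)$.

For fixed $x$, the sign is a monotone function of $y$ with values in $[-1,1]$. Its coefficient on $h^{D'}$ is half the difference between its averages on the two halves of $D'$. These coefficients have absolute sum at most one on each level. Averaging over $x\in D$ gives $\sum_{D'}|c(D,D')|\le1$ on each level, and the same holds with the roles reversed.

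By (1) and Cauchy–Schwarz, for each $z$ and each pair of levels $l,l'$,
$$\sum_{D,D'}c(D,D')H(g_{D,z},g_{D',z})\le\alpha_{B,l}(z)\,\alpha_{B',l'}(z).$$
Multiply by $\nu_B\nu_{B'}$, sum, and use (4):
$$2\,\mathrm{GAIN}(\rho,W')\le\sum_{l,l'}\sum_zA_l(z)A_{l'}(z)\le\Big(\sqrt2\sum_{l\ge0}2^{-l/12}\Big)^2\le26^2.\qquad\square$$

## 5. From Formulas to Test Systems

We now need a test system that is sound against lists of length exponential in its size.

**Theorem 7** *For every integer $m\ge2$ there are $c,\gamma>0$ with the following property. A 3CNF formula of sufficiently large length $M$ can be mapped in time $2^{O(\ell)}$ to a test system of size $O(\ell)$, where $\ell=\Theta(M^{2/m}\log M)$. The system is complete if the formula is satisfiable, and $(2^{c\ell},1-\gamma)$-sound otherwise.*

Throughout this section $M$ is large. Implied constants may depend on $m$, but in Secs. 5.1–5.4 they do not depend on $c$.

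### 5.1 Algebraic Preparation

First write the formula as quadratic equations over $\mathbb F_2$. Impose $z_i^2=z_i$ for each variable. For a clause whose negated literals are $t_1,t_2,t_3$, introduce a new variable $z$ with $z=t_1t_2$ and $zt_3=0$.

Next homogenize using $z_0=1$, and replace each monomial $z_iz_j$ by $y_iy'_j$. Add the equations $y_0y'_0=1$ and $y_iy'_0=y_0y'_i$. After padding, we have a system
$$\sum_{i,i'\in[k]^m}A(h,i,i')\,y_iy'_{i'}=b(h)\qquad(h\in[k]^m),\tag{5}$$
where $k=\Theta(M^{1/m})$. If the formula is satisfiable, (5) has a solution over $\mathbb F_2$. Conversely, a solution over any field of characteristic two gives the satisfying assignment $z_i=y_i/y_0$.

Set
$$D=k^2,\qquad d=2D,\qquad d'=20d(5m+1).$$
Let $q$ be the least power of $4$ with $q\ge4dd'$, let $\mathbb F=\mathbb F_q$, and let $\zeta$ generate $\mathbb F^*$. Let $\mathcal P$ be the space of polynomials in $\mathbb F[x]$ of degree less than $20d$, and put $\ell=\log|\mathcal P|$.

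The field $\mathbb K=\mathbb F(x)$ has the automorphism $(\sigma f)(x)=f(\zeta x)$. An *operator* is a polynomial over $\mathbb K$ in a formal variable $\partial$, with the multiplication rule $\partial f=\sigma(f)\partial$. Its *order* is its degree in $\partial$. Operators act $\mathbb F$-linearly on $\mathbb K$, with $\partial$ acting as $\sigma$. They form a subring of the division ring $\mathcal D$ of formal Laurent series in $\partial$. We write elements of $\mathcal D$ with coefficients on the right, as $Q=\sum_j\partial^j[Q]_j$.

**Lemma 8** *Among polynomials of degree less than $q-1$, the kernel of a nonzero operator of order $j$ has dimension at most $j$ over $\mathbb F$.*

**Proof:** Otherwise the kernel contains monic polynomials $f_0,\dots,f_j$ of distinct degrees, and $\det(\sigma^if_h)_{0\le i,h\le j}=0$. But the top coefficient of this determinant is the Vandermonde determinant of the distinct elements $\zeta^{\deg f_h}$. $\square$

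A *relation* between polynomials $u$ and $a$ is an equation $pa=p'u$, where $p\ne0$ is an operator of order less than $d$ and $p'$ is an operator of order less than $2d$. Its *slope* is $p^{-1}p'\in\mathcal D$.

**Lemma 9** *Consider an $\mathbb F$-space of tuples of polynomials $(u,a_1,\dots,a_j)$, with $j\le3$, in which $u$ ranges over a subspace of $\mathcal P$ of dimension at least $6d$. Suppose all tuples satisfy relations $p_ia_i=p_i'u$ with slopes $Q_i$. Suppose they also satisfy $\sum_{i\ge1}A_ia_i=A_0u$, where the operator $A_0$ has order at most $2d$ and the others have order at most $d$. Then $\sum_{i\ge1}A_iQ_i=A_0$ in $\mathcal D$.*

**Proof:** The operators modulo left multiples of $p_i$ form a left $\mathbb K$-space of dimension less than $d$. By counting dimensions, there is an operator $g\ne0$ of order at most $3d$ such that $gA_i=g_ip_i$ for each $i\ge1$ and suitable operators $g_i$. The operator $\sum_ig_ip_i'-gA_0$ has order less than $6d$ and kills every $u$ that occurs. By Lemma 8 it is zero. It equals $g(\sum_iA_iQ_i-A_0)$, and the claim follows. $\square$

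For $v\in\mathcal P$, put $\vec v=(v,\sigma v,\dots,\sigma^{k-1}v)\in\mathbb K^k$. When an element $v$ of $\mathcal P$ replaces an index of a tensor in $(\mathbb K^k)^{\otimes j}$, we mean that this index is contracted with $\vec v$. By Lemma 8 and induction, a nonzero tensor of order $j\le m$ vanishes on at most a fraction $jq^{k-20d}$ of $\mathcal P^j$. This fraction is at most
$$\delta=2^{-\ell/2}.$$

### 5.2 A Protocol with Matrix-Valued Tables

The protocol draws $5m$ independent *coins* from $\mathcal P$:
$$r=(\alpha_1,\dots,\alpha_m;\ \beta_1,\dots,\beta_{2m};\ v_1,\dots,v_{2m}).$$
It involves *values* $Y=(Y_0,\dots,Y_{2m},Y',Y'')$ in $\mathbb K$, which must satisfy
$$Y_0=b(\alpha),\qquad Y_{2m}=A(\alpha,\beta)\,Y'Y''.\tag{6}$$

It also involves a constant number of *tables*. A table has a *scope*, which is a subset of the coins. To each setting of its scope it assigns a matrix $C\in\mathbb K^{k\times k}$. The tables, and the *claims* made about them, are as follows.

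- For each $1\le j\le2m$ there is a table $C_j$ with scope $(\alpha,\beta_{<j},v_{<j})$. Its claims are $\operatorname{tr}C_j=Y_{j-1}$ and $C_j(\beta_j,v_j)=Y_j$.
- For each $i<i'$ in $\{1,\dots,m\}$ there is a table whose scope is the other $m-2$ coins among $v_1,\dots,v_m$. Its claim is $C(v_i,v_{i'})=Y'$.
- There are corresponding tables for $v_{m+1},\dots,v_{2m}$ and $Y''$.

The tables *accept* $r$ if some values satisfy (6) and all the claims.

Given tensors $y,y'$, let $T=y\otimes y'$ and define
$$C_j^*(i,i')=\sum_{h\in[k]^{2m-j}}A(\alpha,\beta_{<j},i,h)\,T(v_{<j},i',h).$$
Then $\operatorname{tr}C^*_{j+1}=C^*_j(\beta_j,v_j)$ and $C^*_{2m}(\beta_{2m},v_{2m})=A(\alpha,\beta)T(v)$. If $y,y'$ solve (5), then also $\operatorname{tr}C_1^*=b(\alpha)$. In that case the matrices $C_j^*$, together with the contractions of $y$ and $y'$, accept every $r$. For a solution over $\mathbb F_2$ we call these the *honest* tables.

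**Lemma 10** *There is a constant $c_1=c_1(m)\in(0,1)$ such that, if the formula is unsatisfiable, any tables accept at most a $2^{-c_1\ell}$ fraction of all $r$.*

**Proof:** Let $G\subseteq\mathcal P^m$. Say that $f:G\to\mathbb K$ is *$J$-flat* if, for each setting of the coordinates outside $J$, it agrees on $G$ with a tensor in the coordinates $J$. This property passes to subsets of $G$. We first prove the following.

$(*)$ *Let $|J|\ge3$, and let $f$ be $J'$-flat for all $J'\subsetneq J$ with $|J'|\ge2$. Fix the coordinates outside $J$, and suppose the resulting slice of $G$ has density $\epsilon\ge24k\delta$. Then $f$ agrees with a single tensor on a subset of this slice of density at least $\epsilon^2/16$.*

Write a point of $\mathcal P^J$ as $(a,b,z)\in\mathcal P\times\mathcal P\times\mathcal P^{|J|-2}$. On $G$, the function $f$ agrees with tensors $f_a(b,z)$, $g_b(a,z)$ and $h_z(a,b)$. Write $a\sim b$ if $f_a(b,\cdot)=g_b(a,\cdot)$ identically, and define $a\sim z$ and $b\sim z$ in the same way. Discard every $b$ whose section of $G$ has density below $\epsilon/2$. Let $A_z=\{a:a\sim z\}$, and let $B_z$ be the set of remaining $b$ with $b\sim z$.

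The points of $G$ with $a\not\sim z$ or $b\not\sim z$ have density at most $2\delta$. So $A_z\times B_z$ has average density at least $\epsilon/2-2\delta$. On $A_z\times B_z$ we have $f_a(b,z)=g_b(a,z)$, so the pairs in it with $a\not\sim b$ have average density at most $\delta$. Since $\epsilon/2-2\delta-4k\delta\ge\epsilon/4$, there is a $z$ for which $A_z\times B_z$ has density at least $\epsilon/4$, and at most a $1/(4k)$ fraction of its pairs have $a\not\sim b$.

At least half of the elements $a\in A_z$ are unrelated to at most a $1/(2k)$ fraction of $B_z$. These elements have density above $\delta$, so their vectors $\vec a$ span $\mathbb K^k$. Choose a basis $\vec a_1,\dots,\vec a_k$ among them, and define a tensor $T$ by $T(a_i,\cdot,\cdot)=f_{a_i}$.

At least half of $B_z$ is related to every $a_i$. For each such $b$ we have $g_b=T(\cdot,b,\cdot)$. The sections of $G$ at these $b$ have total density at least $(\epsilon/8)(\epsilon/2)$. This proves $(*)$.

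Now suppose the accepted set has density $\epsilon>2^{-c_1\ell}$. On this set $Y'$ is a function of $(v_1,\dots,v_m)$, and this function is $J$-flat whenever $|J|=2$. Keep those $(v_1,\dots,v_m)$ whose accepted fiber has density at least $\epsilon/2$. They have density at least $\epsilon/2$.

Apply $(*)$ to the sets $J$ in order of size, each time on the slices that have at least half the current density. Each step turns density $\epsilon'$ into density at least $\epsilon'^3/128$. After at most $2^m$ steps, $Y'$ agrees with a single tensor $y$. Restrict the accepted set accordingly, and do the same for $Y''$ to obtain $y'$. If $c_1$ is small enough, all the densities stay above $2^{-\ell/4}$, so $(*)$ applies at each step.

We now have a set of accepted $r$, of density above $2^{-\ell/4}$, on which $Y'Y''=(y\otimes y')(v)$. Define $C_j^*$ from $y$ and $y'$. For each $j$, the probability that $C_j\ne C_j^*$ but $C_j(\beta_j,v_j)=C_j^*(\beta_j,v_j)$ is at most $\delta$. For $r$ in our set and outside these events, downward induction from (6) gives $C_j=C_j^*$ for all $j$. Hence $\operatorname{tr}C_1^*=b(\alpha)$. This has probability at most $\delta$, because $y,y'$ do not solve (5). So $2^{-\ell/4}\le(2m+1)\delta$, which is false. $\square$

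### 5.3 The Tests

A matrix has about $D\ell$ bits, which is too many to write down. We encode it instead as an operator, and record only the action of this operator on a random polynomial.

Let $c_0,\dots,c_{D-1}$ be the entries of the matrix of table $t$, and put $Q_t=\sum_i\partial^ic_i$. A claim $\chi$ about this table has the form $\sum_i\lambda_ic_i=Y_\chi$. Here $Y_\chi$ is one of the values, and the $\lambda_i$ are polynomials determined by coins outside the scope. Put $\Lambda_\chi=\sum_i\partial^D\lambda_i\partial^{-i}$, an operator of order at most $D$. For all $Q,P\in\mathcal D$,
$$[\Lambda_\chi Q]_D=\sum_{i=0}^{D-1}\lambda_i[Q]_i,\qquad [xQ]_j=\zeta^{-j}x[Q]_j,\qquad [Px-\zeta^DxP]_j=(1-\zeta^{D-j})\,x\,[P]_j .$$
Comparing coefficients of $\partial^D$, we see that the equation
$$x(\Lambda_\chi Q-\partial^DY_\chi)=Px-\zeta^DxP\tag{7}$$
implies $\sum_i\lambda_i[Q]_i=Y_\chi$.

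Conversely, if the claim is true, then (7) holds for $Q=Q_t$ and the operator $P_\chi$ with
$$[P_\chi]_j=\frac{[\Lambda_\chi Q_t]_j}{\zeta^j-\zeta^D}\qquad(0<j<2D,\ j\ne D)$$
and all other coefficients zero. Both $Q_t$ and $P_\chi$ have order less than $d$.

A *record* is a tuple $R=(u,(a_t)_t,(b_\chi,b^*_\chi)_\chi)$, where $u\in\mathcal P$ and the other entries are polynomials of degree less than $d'$. A *string* is a tuple $(r,Y,R,R')$, where $R,R'$ are records and the values $Y$ are also polynomials of degree less than $d'$. Entries of $R'$ carry primes. The *address* of a string is $(r,u,u')$, and the rest of it is its *answer*. A string is *valid* if it satisfies (6) and, for every claim $\chi$ about a table $t$,
$$x\big(\Lambda_\chi a_t-\partial^D(Y_\chi u)\big)=b^*_\chi-\zeta^Dx\,b_\chi.\tag{8}$$

Identify the space $\mathcal A$ of answers with a space of bit vectors. Let $Z$ be the set of pairs (address, $\pi$) with $\pi\in\mathcal A$. To each string associate the vector in $\mathbb R^Z$ that equals $|\mathcal A|^{-1/2}(-1)^{\pi\cdot\text{answer}}$ at its own address and vanishes at other addresses. These vectors form an orthonormal basis, the *string basis*.

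A *string test* is specified by a *question*, which is an $\mathbb F$-linear function of the address, and a *label*, which is a function of the string. Its blocks are the level sets of the question in $Z$. Its label subspaces are spanned by the strings with a given question and label. We use the following families.

| Family | Question | Label |
|---|---|---|
| T0 | constant | "valid" if the string is valid; otherwise the string itself |
| T1 | $r$ | $Y$ |
| T2, one for each table $t$ | scope of $t$, and $u$ | $a_t$ |
| T3 | $r,\ u$ | $R$ |
| T3′ | $r,\ u'$ | $R'$ |
| T4, with $\theta\in\mathbb F^*$ | $r,\ u+\theta u'$ | $R+\theta R'$ |
| T5 | $r,\ xu+u'$ | $(b^*_\chi+b'_\chi)_\chi$ |
| T6, with $\theta\in\mathbb F$; one for each entry $a$ among the $a_t$ and $b_\chi$ | $r,\ (u(\zeta^i\theta))_{0\le i<2d}$ | $(a(\zeta^i\theta))_{0\le i<d}$ |

The families of types T4 and T6 contain one test for each $\theta$. The others contain a single test.

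There are also $5m+1$ *Fourier tests*, each forming a family of its own. There is one for each coin in $r$, and one for the pair $(u,u')$. A block of such a test is obtained by letting that part of the address vary, while $\pi$ and the rest of the address stay fixed. The label subspaces are the lines spanned by the additive characters of the varying part.

Let $J=O(1)$ be the number of families. A test is chosen by picking a family uniformly, and then a member of it uniformly. All block sizes are powers of $q$, and hence squares. The system has size $O(\ell)$ and can be written down in time $2^{O(\ell)}$.

**Lemma 11** *If the formula is satisfiable, the system is complete.*

**Proof:** Take the honest tables and values, and fill both records according to
$$a_t=Q_tu,\qquad b_\chi=P_\chi u,\qquad b^*_\chi=P_\chi(xu).$$
All degrees are below $d'$, and (7) shows that this gives a valid string at each address. Let $\psi$ be the normalized sum of these strings. Its entries are $\pm|Z|^{-1/2}$.

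On these strings, the label of every string test is a function of its question. For T6, this is because the operators have order less than $d$ and polynomial coefficients determined by $r$.

Every entry of the answer is a sum of products in which each coin, and each of $u,u'$, occurs at most once, through a power of $\sigma$. No product involves both $u$ and $u'$. The answer is therefore affine in each coin, and in $(u,u')$. So on each block of a Fourier test, $\psi$ is a multiple of a character. $\square$

### 5.4 Soundness of the Tests

Suppose the formula is unsatisfiable. Let $e=c\ell$ and $K=2^e$, and fix a $K$-list. A string *passes* a string test if its outcome is listed. Let $G$ be the set of strings that pass at least 90% of the tests in every family of string tests. Let $G_r$ be the part of $G$ with coins $r$.

By T1, T3 and T3′, each address carries at most $K^3$ strings of $G$. By T0, for all but at most $K$ choices of $r$, every string of $G_r$ is valid.

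For a set $T$ of strings, let $1_T$ be the projection onto their span. Consider a Fourier test whose varying part ranges over a group $B$, and fix the rest of the address. The strings are then indexed by $B\times\mathcal A$. The listed projection $\Pi$ of the test keeps a set $E$ of at most $K|\mathcal A|$ Fourier coefficients on this group. Bounding the operator norm by the Frobenius norm gives
$$\|\Pi1_T\|^2\le K|T|/|B|\qquad\text{for }T\subseteq B\times\mathcal A.\tag{9}$$

Call $r$ *rich* if $\|\Pi1_{G_r}\|\ge1/K$ for the Fourier test of $(u,u')$. We will show that rich choices of $r$ are rare. Once $r$ is fixed, the question and label of each test of types T3–T6 (including T3′) are $\mathbb F$-linear maps of $(R,R')$. We denote them by $V$ and $U$, respectively. Dimensions are over $\mathbb F_2$ unless stated otherwise.

**Lemma 12** *Let $r$ be rich, and suppose all strings of $G_r$ are valid. Then there are values $Y$ satisfying (6), and an $\mathbb F$-space $\Delta$ of records of dimension $\ell\pm O(e)$, such that:*

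1. *some coset of $\Delta^2$ contains $2^{2\ell-O(e)}$ pairs $(R,R')$ with $(r,Y,R,R')\in G$;*
2. *the equations (8) hold on a subspace of $\Delta$ of codimension $O(e)$;*
3. *in each family of types T3–T6, at least 80% of the tests satisfy $\dim U(\Delta^2\cap\ker V)=O(e)$.*

**Proof:** Here $|B|=2^{2\ell}$. Take a unit vector $\varphi$, viewed as a function on strings, that is supported on $G_r$ and has $\|\Pi\varphi\|\ge1/K$. Delete the entries whose square exceeds $4K^3/|B|$. By (9), what remains still has $\|\Pi\varphi\|\ge1/(2K)$. Its unitary Fourier transform $\hat\varphi$ therefore satisfies
$$\sum_{z_1+z_2+z_3+z_4=0}\varphi(z_1)\varphi(z_2)\varphi(z_3)\varphi(z_4)=|B||\mathcal A|\sum\hat\varphi^4\ge\frac{|B||\mathcal A|}{(2K)^4|E|}\ge\frac{|B|}{16K^5}.$$
So $G_r$ has at least $|B|^3/(256K^{11})$ quadruples summing to zero, while $|G_r|\le K^3|B|$.

Apply Fact B, and then keep the most common $Y$, of which there are at most $K$ by T1. We obtain a set $T$ of $2^{2\ell-O(e)}$ pairs $(R,R')$ with $(r,Y,R,R')\in G$. The differences of these pairs span an $\mathbb F_2$-space $\Gamma$ of dimension $2\ell\pm O(e)$. For fixed $r$ and $Y$ the equations (8) are linear in $R$, so they hold on $\Gamma$.

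By Markov's inequality, at least 80% of the tests in each family are passed by at least half of $T$. Take such a test. In the coset of $\Gamma$ that contains $T$, each fiber of $V$ is divided equally among $|U(\Gamma\cap\ker V)|$ labels, and at most $K$ of these are listed. Therefore
$$\dim U(\Gamma\cap\ker V)=O(e).\tag{10}$$

It remains to replace $\Gamma$ by the square of an $\mathbb F$-space. We use the metric
$$\operatorname{dist}(A,A')=2\dim(A+A')-\dim A-\dim A'$$
on subspaces. Let $\Gamma_1,\Gamma_2$ be the projections of $\Gamma$ to the two records. By (10) for T3 and T3′, each has dimension at most $\ell+O(e)$. So each has dimension $\ell\pm O(e)$, and $\Gamma$ has codimension $O(e)$ in $\Gamma_1\times\Gamma_2$.

By (10) for T4, it follows that $\dim(\Gamma_1+\theta\Gamma_2)\le\ell+O(e)$ for 80% of all $\theta\in\mathbb F^*$. For these $\theta$ we have $\operatorname{dist}(\Gamma_1,\theta\Gamma_2)=O(e)$. Every element of $\mathbb F^*$ is a ratio of two of them. Hence $\operatorname{dist}(\Gamma_1,\theta\Gamma_1)=O(e)$ for every $\theta\in\mathbb F^*$.

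The function $\Phi(A)=\mathbb E_\theta\operatorname{dist}(A,\theta\Gamma_1)$ satisfies $\Phi(A+A')+\Phi(A\cap A')\le\Phi(A)+\Phi(A')$. So the sum of two minimizers is a minimizer, and there is a unique largest minimizer $\Delta$. Since $\Phi$ is invariant under $\mathbb F^*$, so is $\Delta$. Thus $\Delta$ is an $\mathbb F$-space, and
$$\operatorname{dist}(\Delta,\Gamma_1)=\Phi(\Delta)\le\Phi(\Gamma_1)=O(e).$$
Likewise $\operatorname{dist}(\Delta,\Gamma_2)=\operatorname{dist}(\Delta,\theta\Gamma_2)=O(e)$ for a suitable $\theta$. So $\Gamma\cap\Delta^2$ has codimension $O(e)$ in both $\Gamma$ and $\Delta^2$, and the three properties carry over from $\Gamma$. $\square$

**Lemma 13** *At most a $2^{O(e)-c_1\ell}$ fraction of all $r$ are rich, provided that $c$ is small enough.*

**Proof:** Let $r,Y,\Delta$ be as in Lemma 12. Dimension $O(e)$ over $\mathbb F_2$ means dimension $O(c)d$ over $\mathbb F$. By T3, the entry $u$ of a record in $\Delta$ ranges over a space of $\mathbb F$-dimension $20d-O(c)d$.

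*Each entry has a slope.* Let $a$ be one of the $a_t$ or $b_\chi$. To each record in $\Delta$ associate the row
$$(u,\sigma u,\dots,\sigma^{2d-1}u,\ a,\sigma a,\dots,\sigma^{d-1}a).$$
By T6, for 80% of all $\theta\in\mathbb F$, the rows evaluated at $x=\theta$ span a space of $\mathbb F$-dimension at most $2d+O(c)d<3d$. Any $3d$ rows thus have a determinant with at least $0.8q>3dd'$ roots, and this determinant must be the zero polynomial.

So the rows have rank less than $3d$ over $\mathbb K$. This gives operators $p,p'$, not both zero, of orders less than $d$ and $2d$, with $pa=p'u$ throughout $\Delta$. Lemma 8 excludes $p=0$. Let $Q_t$ and $P_\chi$ now denote the slopes obtained in this way for $a_t$ and $b_\chi$.

*The slopes satisfy the claims.* Consider the pairs in $\Delta^2$ such that $R$ satisfies (8), $u'=xu$, and $b^*_\chi=b'_\chi$ for all $\chi$. By Lemma 12 and T5, they form a space of $\mathbb F$-dimension at least $40d-(20d+1)-O(c)d$. By T3 and T3′, the entry $u$ ranges over $\mathbb F$-dimension at least $6d$ on this space.

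On this space $b'_\chi$ satisfies a relation to $u$ of slope $P_\chi x$. Apply Lemma 9 to $a_t$, $b_\chi$, $b'_\chi$ and equation (8). It gives (7) for $Q_t$ and $P_\chi$. Hence the matrices with entries $[Q_t]_0,\dots,[Q_t]_{D-1}$ satisfy all the claims at $r$.

*Few slopes are possible.* The slope $Q_t$ may depend on all of $r$, whereas a table may depend only on its scope. Fix $t$ and a setting of its scope. At most $K2^\ell$ pairs $(u,a_t)$ pass T2.

Consider a slope $Q_t$ that arises for this setting, from a relation $(p,p')$. Property 1 of Lemma 12 gives $2^{\ell-O(e)}$ records $R$ that occur in $G_r$ and lie in one coset of $\Delta$. By T3, at most $K$ of them share the same $u$. So we have a set of $2^{\ell-O(e)}$ pairs that pass T2 and on which $pa_t-p'u$ is constant.

Take two such sets with different slopes. Differences of their common points satisfy both relations. By Lemma 9, $u$ then lies in a space of $\mathbb F$-dimension less than $6d$. By Lemma 8, each $u$ allows at most $q^d$ choices of $a_t$. So the two sets share at most $q^{7d}=2^{0.35\ell}$ points.

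The union of $j$ sets with distinct slopes thus has size at least $j2^{\ell-O(e)}-j^22^{0.35\ell}$. If $c$ is small, this exceeds $K2^\ell$ for a suitable $j=2^{O(e)}$. Therefore only $2^{O(e)}$ slopes arise.

*Decoding.* For each table and each setting of its scope, choose one of the possible slopes at random, and use its coefficients as the matrix. (Use the zero matrix if no slope arises.) Each $r$ as in Lemma 12 is accepted with probability at least $2^{-O(e)}$. By Lemma 10, these $r$ have density at most $2^{O(e)-c_1\ell}$. There are at most $K$ other rich choices of $r$. $\square$

**Proof of Theorem 7:** Lemma 11 gives completeness. For soundness, choose $c$ so small that the rich $r$ have density less than $(K^{-6})^{5m}$.

A subset of $\mathcal P^j$ of density less than $\nu^j$ is a union of $j$ sets, the $i$-th of which has density at most $\nu$ on every line in direction $i$. Indeed, take the points that lie on sparse lines in the last direction. The remaining points project to a set of density less than $\nu^{j-1}$, and we continue by induction.

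Apply this to the rich $r$ with $\nu=K^{-6}$. We obtain a partition of $G$ into sets $T_0,T_1,\dots,T_{5m}$, where $T_0$ contains the strings whose $r$ is not rich. Let $\Pi_0$ be the listed projection of the Fourier test for $(u,u')$, and $\Pi_i$ that of the Fourier test for the $i$-th coin. Then $\|\Pi_i1_{T_i}\|\le1/K$ for every $i$. For $i=0$ this follows from the definition of richness. For $i\ge1$ it follows from (9), since each setting of the rest of the address leaves at most $K^{-6}|B|K^3$ strings of $T_i$.

Suppose a unit vector $\psi$ gives the list probability more than $1-\gamma$. Then the failure probabilities of the $J$ families sum to less than $J\gamma$. Markov's inequality in the string basis gives $\|1_G\psi\|^2\ge1-10J\gamma$. On the other hand,
$$\|1_G\psi\|\le\sum_i\big(\|1_{T_i}\Pi_i\psi\|+\|\psi-\Pi_i\psi\|\big)\le(5m+1)\big(1/K+\sqrt{J\gamma}\big).$$
For a small enough constant $\gamma$ and large $M$, these bounds contradict each other. $\square$

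### 5.5 Completing the Reduction

**Proof of Theorem 3:** Apply Theorem 7 with $m\ge\max\{2,4/\varepsilon\}$, and take the $t$-th power of the system for $t=\lceil\log^2\ell\rceil$. The power has size $O(\ell t)=O(M^\varepsilon)$. It is complete if the formula is satisfiable. Otherwise, by Lemma 5, it is $(3\cdot16^L,2^{-\Omega(t)})$-sound for
$$L=\big\lfloor(\gamma c\ell t/16-2)/4\big\rfloor=\Theta(\ell t).$$
Theorem 6 now gives a matrix $W_0$ with $\log n=\Theta(\ell t)$. In the satisfiable case, $\mathrm{OPT}(W_0)\ge L/96=\Omega(\log n)$. In the unsatisfiable case, $\mathrm{OPT}(W_0)\le339$ for large $M$.

It remains to express $W_0$ through experts. If $W_0=0$, the formula is unsatisfiable and one constant expert will do. Otherwise let $\Sigma$ be the sum of the positive entries of $W_0$. We may assume that $S$ contains $\{0,1,\perp\}$ or $\{0,1,2\}$. Give each pair $(x,y)$ with $W_0(x,y)>0$ the weight $W_0(x,y)/\Sigma$, and use it as follows.

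- In the first case, put this weight on one expert that takes the values $1,0,\perp$ on $x$, on $y$, and on all other instances, respectively.
- In the second case, divide it equally between two experts with values $2,1,0$ and $1,0,2$.

In either case these experts prefer $x$ to $y$, and are neutral on average on every other pair. Thus $\mathrm{PREF}-\frac12=W_0/(2\Sigma)$, and we take $\kappa=339/(2\Sigma)$. $\square$

## 6. Related Work

Theorem 3 of Cohen, Schapire and Singer (1999) concerns exact optimization. The last step of our reduction uses their single-pair experts, an idea that goes back to McGarvey (1953). They also show that two-valued experts can be combined optimally in polynomial time, so the condition $|S|\ge3$ cannot be relaxed. In another direction, Peters (2026) proves exact NP-hardness for three complete rankings. The disagreement of an order admits an approximation scheme (Kenyon-Mathieu & Schudy, 2007), but this does not approximate the gain when the gain is small.

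The closest work is that of Charikar, Makarychev and Makarychev (2007) and of Guruswami, Manokaran and Raghavendra (2008). The former relate the gain to the cut norm within a factor $O(\log n)$, and construct multiscale graphs on which the two differ by that much. Our Theorem 2 is their approach with a rank estimate added. The latter turn such graphs into a reduction from Unique Games, which excludes every constant factor. A proof of the Unique Games Conjecture has since been announced (OpenAI, 2026). The gap between the two results is noted by Khot and Naor (2012). Our kernel $H$ plays the role of the multiscale graphs, and the use of a fourth-moment bound to suppress fine scales parallels the analysis of Guruswami et al. We do not use the Exponential Time Hypothesis, which has been reported false (see MIT Hardness Group, 2026).

Several other ingredients are adapted from earlier work.

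- The protocol of Sec. 5.2 is a sumcheck (Lund, Fortnow, Karloff, & Nisan, 1992) for tensor codes, as in Meir (2013). Its plane test follows Raz and Safra (1997) and Ben-Sasson and Sudan (2006).
- Replacing long answers by encodings is proof composition in the sense of Arora and Safra (1998).
- The operators are the skew polynomials of Ore (1933). Lemma 8 and the determinant argument in Lemma 13 use folded Wronskians, as in Guruswami and Kopparty (2016).
- Inequality (9) is the uncertainty principle of Donoho and Stark (1989).
- Lemma 5 is in the spirit of the blowing-up method of Ahlswede, Gács and Körner (1976).
- The passage from an almost invariant subspace to an invariant one is of the kind studied by Bergman and Lenstra (1989).

## 7. Conclusions

Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, the best factor with which the gain of a combination of experts can be approximated in polynomial time is $\Theta(\log n)$. This is so for every fixed number of ranks from three upward, whereas for two ranks the problem can be solved exactly.

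Two questions remain. Our reduction takes subexponential rather than polynomial time, and we do not know whether the same bound follows from $\mathrm P\ne\mathrm{NP}$ alone. Also, the gain in our instances may be a very small fraction of the total weight, so the result does not determine what can be achieved on nearly acyclic inputs.

## References

Ahlswede, R., Gács, P., & Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete, 34*.

Alon, N., & Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing, 35*.

Arora, S., & Safra, S. (1998). Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM, 45*.

Ben-Sasson, E., & Sudan, M. (2006). Robust locally testable codes and products of codes. *Random Structures & Algorithms, 28*.

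Bergman, G., & Lenstra, H. (1989). Subgroups close to normal subgroups. *Journal of Algebra, 127*.

Charikar, M., Makarychev, K., & Makarychev, Y. (2007). On the advantage over random for maximum acyclic subgraph. In *Proceedings of FOCS*.

Cohen, W., Schapire, R., & Singer, Y. (1999). Learning to order things. *Journal of Artificial Intelligence Research, 10*.

Donoho, D., & Stark, P. (1989). Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics, 49*.

Gowers, W. T., Green, B., Manners, F., & Tao, T. (2025). On a conjecture of Marton. *Annals of Mathematics, 201*.

Guruswami, V., & Kopparty, S. (2016). Explicit subspace designs. *Combinatorica, 36*.

Guruswami, V., Manokaran, R., & Raghavendra, P. (2008). Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. In *Proceedings of FOCS*.

Kenyon-Mathieu, C., & Schudy, W. (2007). How to rank with few errors. In *Proceedings of STOC*.

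Khot, S., & Naor, A. (2012). Grothendieck-type inequalities in combinatorial optimization. *Communications on Pure and Applied Mathematics, 65*.

Lund, C., Fortnow, L., Karloff, H., & Nisan, N. (1992). Algebraic methods for interactive proof systems. *Journal of the ACM, 39*.

McGarvey, D. (1953). A theorem on the construction of voting paradoxes. *Econometrica, 21*.

Meir, O. (2013). IP = PSPACE using error-correcting codes. *SIAM Journal on Computing, 42*.

MIT Hardness Group (2026). ETH is dead, long live SH. arXiv:2611.02650.

OpenAI (2026). The Unique Games Theorem. Preprint, github.com/openai/math.

Ore, O. (1933). Theory of non-commutative polynomials. *Annals of Mathematics, 34*.

Peters, D. (2026). Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bulletin of the AMS, 49*.

Raz, R., & Safra, S. (1997). A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *Proceedings of STOC*.

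Tao, T., & Vu, V. (2006). *Additive Combinatorics*. Cambridge University Press.
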